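# The Price of PageRank Propagation in Nonlinear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank bandits model link prediction as a contextual bandit whose mean rewards are node scores propagated over a graph. The guarantee of Ban et al. (2024) scales as $\sqrt{kT}$ in the number $k$ of candidates and the horizon $T$. We determine how far this can be improved when the node score is one neuron $\sigma(x^\top\theta)$ in dimension $d$, with a known, increasing, bi-Lipschitz activation $\sigma$ taking values in $[1/4,3/4]$. Without propagation, regret $\widetilde O(d\sqrt T)$ is attainable for every $k$. With any fixed damping factor $\alpha\in(0,1)$, worst-case initial graphs and unrestricted $k$, the optimal exponent of $T$, allowing polynomial factors in $d$, is exactly $\max\{1/2,\,2/(2+s)\}$. Here $s$ is the Hölder–Zygmund smoothness of $\sigma$. We also find the exponent when $k$ and $1/(1-\alpha)$ grow polynomially with $T$. For a leaky ReLU, $\sqrt{kT}$ is optimal up to a logarithmic factor already in dimension three, whenever $8\le k\le T^{1/11}$.

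## 1 Introduction

Ban et al. [3] formulate link prediction as sequential decision-making. An unknown function $y$, which may be nonlinear, scores each candidate node. The mean rewards are obtained by propagating these scores with PageRank. Their regret bound is $\widetilde O(\sqrt{\tilde d kT})\sqrt{\max(\tilde d,S^2)}$, where $\tilde d$ and $S$ are neural tangent kernel quantities. They observe that it worsens with $k$, compare it with bounds for neural bandits without a graph, and note that the problem becomes trivial at $\alpha=1$.

This leaves open whether propagation has a real cost. If $y$ is linear in a feature map, then so are the propagated rewards, and linear bandit algorithms apply. The question therefore concerns nonlinear classes. We answer it for the most basic one, a single neuron, which is easy to learn when there is no graph. Our results hold for the model of Section 3.

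**Lower Bounds.** We construct undirected graphs on which propagation applies a high-order finite difference to the activation. This cancels the low-order signal that makes generalized linear bandits easy. The learner must then either try the good candidates one at a time or pay for bad candidates that carry information.

**Algorithm.** We give an algorithm whose regret does not depend on $k$. It inverts PageRank by sampling, locates $\theta$ coarsely, and then runs a linear bandit on local polynomial approximations of $\sigma$.

**Optimal Exponents.** Together with SquareCB [9], these results determine the regret exponent for every admissible activation (Theorem 5.1). Three consequences follow.

1. For fixed $\alpha\in(0,1)$ and smoothness $s<2$, no algorithm has regret $\mathrm{poly}(d)\,k^a\,\widetilde O(\sqrt T)$ with $a<1/2$. For $s\ge2$, regret $\mathrm{poly}(d)\,T^{1/2+\eta}$ is attainable for every $\eta>0$, whatever $k$ is.
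2. For a leaky ReLU with $k\ge8$, $d\ge1+16\ln k$ and $\alpha$ bounded away from zero, the minimax regret is $\min\{T,\sqrt{kT},(T/(1-\alpha))^{2/3}\}$, up to a factor $O(d^{2/3}\log^2T)$.
3. With unrestricted $k$, the exponent rises to $1$ as $\alpha$ approaches $1$ quickly enough, unless $\sigma$ is a polynomial. This holds even for the logistic activation.

## 2 Related Work

**Nonlinear Bandits.** Generalized linear bandits with slopes bounded above and below admit regret $\widetilde O(d\sqrt T)$ [8, 17]. For general classes, SquareCB has regret of order $\sqrt{kT}$ times the square root of the online regression regret [9]. A ReLU neuron, which has a flat region, can require exponentially many samples [7]. Our algorithm uses self-normalized confidence sets [1] and the misspecification analysis of [13]. Combining local polynomials with misspecified linear bandits is an idea of [14], developed there for Hölder rewards.

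**Aggregated Rewards.** The closest lower bound is due to Chen, Jia, Rakhlin and Xie [6]. They exhibit a two-step decision process with generalized linear rewards that needs $e^{\Omega(d)}$ samples when only the total reward is observed. The idea of cancelling the linear part of such a sum is theirs, and our leaky ReLU example adapts it. PageRank behaves differently: it is invertible on the candidates, so for fixed $\alpha$ no exponential lower bound is possible. To our knowledge, the resulting exponents and the construction for an arbitrary activation are new. That construction uses the parity sharing scheme familiar from visual cryptography [15] and bounded indistinguishability [4]. Informative but costly actions are a standard source of $T^{2/3}$ rates [10, 11].

**Bandits on Graphs.** Spectral bandits [18] assume that rewards are smooth on a graph and reduce to linear bandits. The nonlinear effect studied here does not arise in that model.

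## 3 Problem Definition

We use the protocol of [3]. The learner knows an initial undirected graph $G_0$, the horizon $T$ and the damping factor $\alpha\in[0,1)$. Write $\varepsilon=1-\alpha$ and $L=\log(eT)$.

In round $t$, the environment presents a serving node and a set $\mathcal V_t$ of at most $k$ candidates with contexts $x_{t,i}\in\mathbb R^d$. These may depend on the past. Let $P_t$ be the random-walk matrix of $G_{t-1}$, with zero rows at isolated nodes. Put $y_t[i]=\sigma(x_{t,i}^\top\theta)$ on $\mathcal V_t$ and $y_t[i]=0$ elsewhere. The mean rewards solve

$$v_t^*=\alpha P_tv_t^*+\varepsilon y_t .$$

Equivalently, $v_t^*=M_ty_t$, where $M_t=\varepsilon(I-\alpha P_t)^{-1}$ is nonnegative with row sums at most one.

The learner selects $\hat i_t\in\mathcal V_t$ and observes $r_t\sim\mathrm{Bernoulli}(v_t^*[\hat i_t])$. If $r_t=1$, an edge between the serving node and $\hat i_t$ is added. This feedback follows the definition of the expected reward in [3]. We do not impose the additional identification of raw and propagated rewards made in their theorem. The regret is

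$$R_T=\sum_{t=1}^T\Big(\max_{i\in\mathcal V_t}v_t^*[i]-v_t^*[\hat i_t]\Big).$$

**Assumption 3.1.** The unknown parameter and the contexts satisfy $\|\theta\|_2\le2$, $\|x_{t,i}\|_2\le1$ and $|x_{t,i}^\top\theta|\le1$. The activation $\sigma:[-1,1]\to[1/4,3/4]$ is known, and for some $\mu>0$,

$$\mu(z'-z)\le\sigma(z')-\sigma(z)\le z'-z\qquad(z\le z').$$

For a given $\sigma$, let $R^*(T,k,d,\alpha)$ be the minimax value of $\mathbb E R_T$. The worst case is over $\theta$, finite initial graphs and environments.

## 4 Proposed Algorithm

Algorithm 1 has two parameters: an order $p\ge1$ and a resolution $\delta\in(0,1]$. We omit the round index.

**Probes.** Let $\mathcal C$ be the candidate set and $\mathcal N$ its complement. Define

$$Q=\alpha\big(P_{\mathcal{CC}}+P_{\mathcal{CN}}F\big),\qquad F=\alpha(I-\alpha P_{\mathcal{NN}})^{-1}P_{\mathcal{NC}}.$$

To *probe* candidate $j$, toss a fair coin.

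- On heads, select $j$ and set $Y=2r/\varepsilon$.
- On tails, select each $i$ with probability $Q_{ji}$ and set $Y=-2r/\varepsilon$. With the remaining probability, select $j$ and set $Y=0$.

Lemma B.1 shows that $Y$ is unbiased for the unpropagated score $y[j]$. Extend $\sigma$ to $\mathbb R$ with slope one. From the past probes $(x,Y)$, form $V=I+\sum xx^\top$ and let $\hat\theta$ solve

$$\sum\big(\sigma(x^\top\hat\theta)-Y\big)x+\mu\hat\theta=0. \tag{4.1}$$

The solution exists and is unique, because the left side is the gradient of a strongly convex function.

**Lifted Features.** For each candidate $j$, choose an interval $I_j\subseteq[-1,1]$ of length $\delta$ containing $[x_j^\top\hat\theta-\delta/2,\ x_j^\top\hat\theta+\delta/2]\cap[-1,1]$. Let $g_j(z)=\sum_{l<p}c_{j,l}z^l$ be the best uniform approximation to $\sigma$ on $I_j$ of degree less than $p$. Set

$$\phi_i=\sum_{j\in\mathcal C}M_{ij}\,\big(c_{j,l}\,x_j^{\otimes l}\big)_{0\le l<p}.$$

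From the past non-probe rounds $(\phi,r)$, form $U=I+\sum\phi\phi^\top$ and $\hat\Theta=U^{-1}\sum r\phi$.

> **Algorithm 1 (Probe, then Lift).** In each round:
> 1. If some candidate $j$ has $\beta_1\|x_j\|_{V^{-1}}>\delta/2$, probe $j$ and record $(x_j,Y)$.
> 2. Otherwise, select the candidate $i$ maximizing $\langle\phi_i,\hat\Theta\rangle+\beta_2\|\phi_i\|_{U^{-1}}$ and record $(\phi_i,r)$.

The radii $\beta_1$ and $\beta_2$ are given in Appendix B.

## 5 Regret Analysis

**Definition 5.1 (Smoothness).** Let $\Delta_h^p\sigma(b)=\sum_{i=0}^p(-1)^{p-i}\binom pi\sigma(b+ih)$, and

$$\omega_p(\delta)=\max\big\{|\Delta_h^p\sigma(b)|:\ 0\le ph\le\delta,\ [b,b+ph]\subseteq[-1,1]\big\}.$$

The Hölder–Zygmund smoothness of $\sigma$ is

$$s=\sup\{s':\ \omega_p(\delta)=O(\delta^{s'})\text{ as }\delta\to0,\text{ for some }p\ge1\}.$$

Since $\omega_1(\delta)\le\delta$, we have $s\in[1,\infty]$.

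**Definition 5.2 (Regret exponent).** Fix $\alpha_0\in(0,1)$, $\kappa\in(0,\infty]$ and $\nu\ge0$. Put $k_T=\lceil T^\kappa\rceil$ and $\alpha_T=1-(1-\alpha_0)T^{-\nu}$. Let $\gamma^*$ be the infimum of those $\gamma$ for which some $C>0$ satisfies

$$R^*(T,k_T,d,\alpha_T)\le Cd^CT^\gamma\qquad\text{for all }T,d\ge1.$$

Thus $\nu=0$ means a fixed damping factor, and $\kappa=\infty$ means no limit on the number of candidates. Assumption 3.1 is in force throughout.

**Theorem 5.1 (Optimal exponent).** *If $\sigma$ is a polynomial, then $\gamma^*=1/2$. Otherwise,*

$$\gamma^*=\min\Big\{1,\ \frac{1+\kappa}2,\ \max\Big\{\frac12,\ \frac{2+2\nu s}{2+s}\Big\}\Big\},$$

*where the last fraction means $2\nu$ if $s=\infty$.*

The table gives examples with $\kappa=\infty$.

| Activation | $s$ | $\gamma^*$ for fixed $\alpha$ | $\gamma^*$ for $1-\alpha\asymp T^{-\nu}$, $\nu\le\frac12$ |
|---|---|---|---|
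| Leaky ReLU, $\frac12+\max\{\frac z4,\frac z8\}$ | $1$ | $2/3$ | $(2+2\nu)/3$ |
| $\frac12+\frac z8+\frac1{32}\lvert z\rvert^{3/2}$ | $3/2$ | $4/7$ | $(4+6\nu)/7$ |
| Logistic, $1/(1+e^{-z})$ | $\infty$ | $1/2$ | $\max\{1/2,2\nu\}$ |
| Polynomial | $\infty$ | $1/2$ | $1/2$ |

If $s<2$, $\nu=0$ and $\kappa$ is small, then $\gamma^*=(1+\kappa)/2$. This exceeds $1/2+a\kappa$ for every $a<1/2$, which gives the first consequence in Section 1.

Theorem 5.1 follows from two finite-time results.

**Theorem 5.2 (Upper bounds).** *Let $\alpha\in[0,1)$.*

*(a) For every $k$, $p\ge1$ and $\delta\in(0,1]$, Algorithm 1 satisfies*

$$\mathbb ER_T\le C_{p,\mu}L^2\Big(d^{p-1}\sqrt T+\frac{d^2}{(\varepsilon\delta)^2}+d^{(p-1)/2}\,T\omega_p(\delta)\Big).$$

*(b) If $\sigma$ is a polynomial of degree less than $p$, then $R^*\le C_{\sigma,p}\,d^{p-1}L\sqrt T$.*

*(c) $R^*\le C\sqrt{kdTL}$.*

*(d) If $\alpha=0$, then $R^*\le C_\mu dL\sqrt T$.*

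Parts (b)–(d) are applications of known methods, included for comparison.

**Theorem 5.3 (Lower bound).** *Let $0<\alpha_0\le\alpha<1$ and $0<\delta\le\delta_0:=\alpha_0^2/720$. Let $m\ge1$ and $q\ge2$ be integers with $d\ge qm+1$ and $k\ge(4q)^m$. Then*

$$R^*\ge c_{\alpha_0}\min\Big\{\sqrt{q^mT},\ \ 2^{-m}T\omega_m(\delta),\ \ (\varepsilon\delta)^{-2}\Big\}.$$

The three terms are the costs of three strategies. The learner can try $q^m$ good candidates separately, accept an error of order $\omega_m(\delta)$ per round, or pay to locate $\theta$ at resolution $\delta$. The dimension needed is only of order $mk^{1/m}$, so for large $m$ no fixed polynomial in $d$ can absorb the cost.

For a leaky ReLU, much smaller dimensions suffice.

**Theorem 5.4 (Leaky ReLU).** *Let $\sigma(z)=\frac12+\max\{\frac z4,\frac z8\}$, $0<\alpha_0\le\alpha<1$ and $k\ge8$.*

*(a) If $d\ge1+16\ln k$, then $c_{\alpha_0}\Phi\le R^*\le Cd^{2/3}L^2\,\Phi$, where $\Phi=\min\{T,\sqrt{kT},(T/\varepsilon)^{2/3}\}$.*

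*(b) If $d\ge3$ and $k\le T^{(d-2)/(3d+2)}$, then $c_{\alpha_0,d}\sqrt{kT}\le R^*\le C\sqrt{kdTL}$.*

For example, in dimension three with $k\asymp T^{1/11}$, every fixed $\alpha\in(0,1)$ forces regret $\Omega(T^{6/11})$. At $\alpha=0$, the regret is $O(\sqrt T\log T)$.

## 6 Conclusion

PageRank propagation can make an easy nonlinear bandit polynomially harder. For a single neuron, the smoothness of the activation determines the cost in the regret exponent. At fixed damping and below two derivatives, a square-root dependence on the number of candidates is necessary for $\sqrt T$ regret with polynomial dependence on the dimension.

## Appendix A: Limitations

The lower bounds use a warm start with $O(Tk/\varepsilon)$ nodes and a damping factor bounded away from zero. They do not cover an empty initial graph or a number of nodes fixed independently of $T$.

Theorem 5.1 identifies exponents but not the optimal polynomial in $d$. Its lower bound uses a dimension that is an arbitrarily small power of $T$, and for a general activation it holds along an infinite sequence of horizons.

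Our bounds are stated in terms of $d$. They neither use nor test the kernel analysis of [3] in terms of $\tilde d$ and $S$.

## Appendix B: Proof of Theorem 5.2

### B.1 Preliminaries

We use three published results.

**(F1) Whitney's inequality [16].** A continuous function on a compact interval $I$ is within uniform distance $W_p\sup|\Delta_h^pf(b)|$ of a polynomial of degree less than $p$. The supremum is over $[b,b+ph]\subseteq I$, and $W_p$ depends only on $p$.

**(F2) Self-normalized bound and elliptical potential [1, Theorem 1 and Lemma 11].** Let $z_t$ be predictable vectors and let $\xi_t$ be conditionally centered and $R$-sub-Gaussian. Put $V_t=I+\sum_{u\le t}z_uz_u^\top$. With probability at least $1-1/T$, for all $t$,

$$\Big\|\sum_{u\le t}\xi_uz_u\Big\|_{V_t^{-1}}\le R\sqrt{\log\det V_t+2\log T}.$$

Deterministically, $\sum_{t\le T}\min\{1,\|z_t\|^2_{V_{t-1}^{-1}}\}\le2\log\det V_T$.

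**(F3) SquareCB [9, Theorem 1].** Consider a realizable $k$-action contextual bandit with rewards in $[0,1]$ and adaptive contexts. An online square-loss regression algorithm with regret $B$ yields bandit regret at most $4\sqrt{kTB}+8\sqrt{kT\log(2/\zeta)}$ with probability at least $1-\zeta$.

**Lemma B.1 (Inverting PageRank).** *The matrix $Q$ is nonnegative with row sums at most $\alpha$. A probe of $j$ satisfies $|Y|\le2/\varepsilon$ and $\mathbb EY=\sigma(x_j^\top\theta)$.*

*Proof.* The matrix $(I-\alpha P_{\mathcal{NN}})^{-1}$ is nonnegative, and $\alpha P_{\mathcal{NC}}\mathbf 1\le(I-\alpha P_{\mathcal{NN}})\mathbf 1$. Hence $F\ge0$ and $F\mathbf 1\le\mathbf 1$, which gives the first claim.

Since $y_{\mathcal N}=0$, the PageRank equation gives $v^*_{\mathcal N}=Fv^*_{\mathcal C}$, and then $v^*_{\mathcal C}=Qv^*_{\mathcal C}+\varepsilon y_{\mathcal C}$. Therefore $\mathbb EY=(v^*[j]-\sum_iQ_{ji}v^*[i])/\varepsilon=y[j]$. ∎

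**Lemma B.2.** *Let $\beta_1=2+\frac{2}{\mu\varepsilon}\sqrt{d\log(1+T)+2\log T}$. With probability at least $1-1/T$, we have $\|\hat\theta-\theta\|_V\le\beta_1$ in all rounds.*

*Proof.* The noise $\xi=Y-\sigma(x^\top\theta)$ is centered and $(2/\varepsilon)$-sub-Gaussian. Equation (4.1) reads

$$\sum\big(\sigma(x^\top\hat\theta)-\sigma(x^\top\theta)\big)x+\mu(\hat\theta-\theta)=\sum\xi x-\mu\theta .$$

Take the inner product with $\hat\theta-\theta$. The left side is at least $\mu\|\hat\theta-\theta\|_V^2$. The right side is at most $\|\hat\theta-\theta\|_V(\|\sum\xi x\|_{V^{-1}}+2\mu)$. Apply (F2) with $\log\det V\le d\log(1+T)$. ∎

### B.2 Regret analysis

**Part (a).** We may assume $\delta\ge1/T$, since otherwise the stated bound exceeds $T$. Each round has regret at most one.

*Probe rounds.* Each probe multiplies $\det V$ by at least $1+\delta^2/(4\beta_1^2)\ge\exp(\delta^2/(8\beta_1^2))$. The number of probes is therefore at most

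$$8\beta_1^2d\log(1+T)/\delta^2=O_\mu\big(d^2L^2/(\varepsilon\delta)^2\big).$$

*Other rounds.* Let $\Theta=(\theta^{\otimes l})_{0\le l<p}$. It has dimension $\bar d\le pd^{p-1}$ and norm at most $2^p$. Put $e=W_p\omega_p(\delta)$.

On the event of Lemma B.2, in a non-probe round every candidate has $x_j^\top\theta\in I_j$. Since $\langle\phi_i,\Theta\rangle=\sum_jM_{ij}g_j(x_j^\top\theta)$, (F1) gives

$$|v^*[i]-\langle\phi_i,\Theta\rangle|\le e\qquad\text{for all candidates }i. \tag{B.1}$$

A best approximation is no worse than the zero polynomial, so $|g_j|\le2$ on $I_j$. Rescale $I_j$ to $[0,1]$ and use the equivalence of norms on polynomials of degree less than $p$. This gives $\sum_l|c_{j,l}|\le C_p\delta^{1-p}$, and hence $\|\phi_i\|_2\le C_p\delta^{1-p}$. It follows that

$$\log\det U\le\Gamma:=\bar d\log(1+TC_p^2\delta^{2-2p})=O_p(\bar dL).$$

Write each recorded reward as $r=\langle\phi,\Theta\rangle+b+\xi$, where $\xi$ is the centered Bernoulli noise and $|b|\le e$. Then

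$$U(\hat\Theta-\Theta)=\sum\xi\phi+\sum b\phi-\Theta .$$

Since $U\succeq\sum\phi\phi^\top$, we have $\|\sum b\phi\|_{U^{-1}}\le(\sum b^2)^{1/2}\le e\sqrt T$. By (F2), outside a further event of probability $1/T$,

$$\|\hat\Theta-\Theta\|_U\le\beta_2:=\sqrt{\Gamma+2\log T}+e\sqrt T+2^p .$$

The selection rule and (B.1) now bound the regret of the round by $2\beta_2\min\{1,\|\phi_{\hat i}\|_{U^{-1}}\}+2e$. By Cauchy–Schwarz and (F2), these terms sum to at most

$$2\beta_2\sqrt{2T\Gamma}+2eT=O_p\big(\bar dL\sqrt T+\sqrt{\bar dL}\,T\omega_p(\delta)\big).$$

The two failure events add at most $2$ to the expectation. This proves (a).

**Part (b).** Never probe, and take $g_j=\sigma$. Then (B.1) holds with $e=0$, and the features are bounded by a constant depending on $\sigma$. The preceding argument applies.

**Part (c).** Consider the predictors $\sum_jM_{ij}\sigma(\mathrm{clip}_{[-1,1]}(x_j^\top\vartheta))$ with $\|\vartheta\|_2\le2$. They include the true mean and are 1-Lipschitz in $\vartheta$. A $1/T$-net of parameters has at most $(5T)^d$ points.

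Exponential weights over $n$ experts has square-loss regret at most $2\log n$ on $[0,1]$ [5, Section 3.3]. So we may take $B=2d\log(5T)+2$. Apply (F3) with $\zeta=1/T$, repeating a candidate when there are fewer than $k$.

**Part (d).** When $\alpha=0$, the reward itself can serve as $Y$, and Lemma B.2 applies. Select the candidate maximizing $x^\top\hat\theta+\beta_1\|x\|_{V^{-1}}$. Since $\sigma$ is increasing and 1-Lipschitz, the round has regret at most $2\beta_1\|x\|_{V^{-1}}$. Sum using (F2). ∎

## Appendix C: Proofs of the Lower Bounds and Theorem 5.1

Throughout, $\alpha\ge\alpha_0$ and $\delta_0=\alpha_0^2/720$. Constants $c>0$ may depend on $\alpha_0$.

### C.1 A graph that averages scores

Let $D=\lceil1/\varepsilon\rceil$. The *gadget of size $N$* is the following simple undirected graph.

- A *hub* $o$ is adjacent to $N$ *spokes* and to $ND$ private leaves.
- Each of $D$ further nodes is adjacent to all $N$ spokes and to $N$ private leaves.

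Only the hub and the spokes are candidates. Let $\bar y$ and $\bar v$ be the average score and average mean reward of the spokes.

**Lemma C.1.** *There are constants $a_0,a_1,b_0,b_1$, depending only on $\alpha$, with $\alpha/45\le a_1\le b_1\le1$, such that for every spoke $j$,*

$$v_o=a_0y_o+a_1\bar y,\qquad \bar v=b_0y_o+b_1\bar y,\qquad v_j=\bar v+\varepsilon(y_j-\bar y).$$

*Suppose also that $1/4\le\bar y\le y_o$, all candidate scores lie in $[0,3/4]$, and $|y_j-\bar y|\le\delta_0$ for all spokes. Then all candidate means lie in $[1/40,3/4]$, and $v_o-v_j\ge\delta_0$ for every spoke.*

*Proof.* A leaf has $\alpha$ times the value of its neighbor. Each of the $D$ further nodes therefore has value $z=\frac\alpha2(\bar v+\alpha z)$, that is, $z=\alpha\bar v/(2-\alpha^2)$. The remaining equations are

$$v_j=\varepsilon y_j+\frac{\alpha(v_o+Dz)}{1+D},\qquad v_o=\varepsilon y_o+\frac{\alpha(\bar v+D\alpha v_o)}{1+D}.$$

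The first gives $v_j-\bar v=\varepsilon(y_j-\bar y)$.

Put $g=D(1-\alpha^2)\in[1,4]$, and

$$E=\varepsilon(1+D)\ge1,\qquad \lambda_1=1+g\le5,\qquad \lambda_2=1+\frac{2g}{2-\alpha^2}\le9 .$$

Averaging over the spokes gives $\lambda_1v_o=Ey_o+\alpha\bar v$ and $\lambda_2\bar v=E\bar y+\alpha v_o$. With $Z=\lambda_1\lambda_2-\alpha^2\in(0,45]$, the solution is

$$v_o=\frac EZ(\lambda_2y_o+\alpha\bar y),\qquad \bar v=\frac EZ(\lambda_1\bar y+\alpha y_o).$$

So $a_1=E\alpha/Z\ge\alpha/45$ and $b_1=E\lambda_1/Z\ge a_1$. Also $b_1\le1$, because the rows of $M$ sum to at most one.

Under the additional assumptions, use $\lambda_2-\lambda_1=g\alpha^2/(2-\alpha^2)\ge\alpha^2/2$ to obtain

$$v_o-\bar v=\frac EZ\big((\lambda_2-\alpha)y_o-(\lambda_1-\alpha)\bar y\big)\ge\frac EZ(\lambda_2-\lambda_1)y_o\ge\frac{\alpha^2}{360}\ge2\delta_0 .$$

Moreover, $\bar v\ge\bar y/\lambda_2\ge1/36$, $|v_j-\bar v|\le\delta_0\le1/720$, and no mean exceeds the largest score. The claims follow. ∎

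### C.2 From needle families to regret

**Definition C.1.** A *needle family* with parameters $(K,N,\delta,H)$, where $K\ge2$ and $H>0$, consists of vectors $\theta_1,\dots,\theta_K$ of norm at most 2, a context $x_\star$, and lists $X_1,\dots,X_K$ of $N$ contexts each. All contexts have norm at most 1. We require an interval $I\subseteq[-1,1]$ of length at most $\delta$ and a number $y_0$ such that, for all $u,w$,

$$x_\star^\top\theta_u=1,\qquad x^\top\theta_u\in I\ \ (x\in X_w),\qquad \frac1N\sum_{x\in X_w}\sigma(x^\top\theta_u)=y_0+H\,\mathbf 1\{u=w\}.$$

**Lemma C.2.** *Suppose such a family exists in $\mathbb R^d$ with $\delta\le\delta_0$, $H\le\frac1{40}\sqrt{K/T}$ and $K(N+1)\le k$. Then $R^*\ge c\min\{TH,(\varepsilon\delta)^{-2}\}$.*

*Proof.* We use a stopped version of the change-of-measure argument of [2].

*The instance.* A *block* is a disjoint union of $K$ gadgets. In gadget $w$, the hub has context $x_\star$ and the spokes have the contexts in $X_w$. Let $G_0$ consist of $T$ blocks and $T$ isolated serving nodes. Round $t$ uses the $t$-th serving node and offers the hubs and spokes of block $t$.

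An edge inserted in round $t$ does not touch any later block. So the learner faces a stationary Bernoulli bandit. Let $\mathbb P_u$ be the law of the interaction under $\theta_u$.

Since $\sigma$ is increasing and 1-Lipschitz, $H\le\delta$ and the assumptions of Lemma C.1 hold in every gadget. Under $\theta_u$, hub $u$ is optimal. Every other hub has gap $a_1H\ge\alpha_0H/45$, and every spoke has gap at least $\delta_0\ge H$.

*A reference model.* Let $\mathbb P_0$ be the Bernoulli bandit in which all hubs have mean $a_0\sigma(1)+a_1y_0$ and all spokes have mean $b_0\sigma(1)+b_1y_0$. It need not be a PageRank instance.

By Lemma C.1, the mean of a candidate under $\mathbb P_u$ differs from its reference mean by at most

$$H\,\mathbf 1\{\text{in gadget }u\}+\varepsilon\delta\,\mathbf 1\{\text{spoke}\}.$$

For $b\in[1/40,3/4]$, the Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))\le42(a-b)^2$. So one selection contributes at most

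$$84\big(H^2\,\mathbf 1\{\text{in gadget }u\}+\varepsilon^2\delta^2\,\mathbf 1\{\text{spoke}\}\big)$$

to the divergence of $\mathbb P_0$ from $\mathbb P_u$.

*Stopping.* Put $n_0=\lfloor(\varepsilon\delta)^{-2}/1400\rfloor$. Since $\delta\le1/720$, we have $n_0\ge(\varepsilon\delta)^{-2}/1500$. Stop after the $n_0$-th selection of a spoke or after round $T$, whichever comes first. Write $\mathbb P^\tau$ for the law of the stopped history. The chain rule for relative entropy [12, Chapter 15] gives

$$\frac1K\sum_u\mathrm{KL}(\mathbb P_0^\tau\,\|\,\mathbb P_u^\tau)\le84\Big(\frac{H^2T}K+\varepsilon^2\delta^2n_0\Big)\le\frac18 .$$

Let $B_u$ be the event that, over all $T$ rounds, spokes are selected fewer than $n_0$ times and hub $u$ is selected more than $T/2$ times. These events are disjoint and are determined by the stopped history. By Pinsker's and Jensen's inequalities,

$$\frac1K\sum_u\mathbb P_u(B_u)\le\frac1K+\frac14\le\frac34 .$$

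Hence $\mathbb P_u(B_u^c)\ge1/4$ for some $u$. On $B_u^c$, the regret under $\theta_u$ is at least $\min\{n_0\delta_0,\ \alpha_0TH/90\}$. ∎

### C.3 Proof of Theorem 5.3

Assume $\omega_m(\delta)>0$, since otherwise there is nothing to prove. Put $K=q^m$ and

$$H=\min\big\{2^{-m}\omega_m(\delta),\ \tfrac1{40}\sqrt{K/T}\big\}.$$

Start from a pair $(b,h)$ attaining $\omega_m(\delta)$ and decrease $h$ continuously. This yields a pair with $|\Delta_h^m\sigma(b)|=2^mH$, $mh\le\delta$ and $I:=[b,b+mh]\subseteq[-1,1]$.

Take orthonormal vectors $e_0$ and $e_{l,c}$ for $l\in[m]$ and $c\in[q]$. For $u,w\in[q]^m$ and $A,B\in\{0,1\}^m$, define

$$\theta_u=\sqrt2\Big(e_0+h\sqrt m\sum_le_{l,u_l}\Big),\qquad x_\star=\frac{e_0}{\sqrt2},$$

$$x_{w,A,B}=\frac1{\sqrt2}\Big((b+h|B|)\,e_0+\frac1{\sqrt m}\sum_l(A_l-B_l)\,e_{l,w_l}\Big),$$

where $|B|$ is the number of ones in $B$. Then $\|\theta_u\|_2^2=2(1+m^2h^2)\le4$ and $\|x_{w,A,B}\|_2\le1$. Also $x_\star^\top\theta_u=1$, and

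$$x_{w,A,B}^\top\theta_u=b+h|C|\in I,\qquad C_l=\begin{cases}A_l&\text{if }u_l=w_l,\\ B_l&\text{otherwise.}\end{cases}$$

Fix a parity $\pi\in\{0,1\}$. Let $X_w$ list $x_{w,A,B}$ over all $B$ and all $A$ with $|A|\equiv\pi\pmod 2$. Thus $N=2^{2m-1}$. Draw $(A,B)$ uniformly from these pairs.

If $u\ne w$, then $C$ uses at most $m-1$ bits of $A$. Those bits are independent and uniform, so $C$ is uniform on $\{0,1\}^m$. The average score is therefore

$$y_0:=2^{-m}\sum_{C\in\{0,1\}^m}\sigma(b+h|C|).$$

If $u=w$, then $C=A$, and the average score is

$$2^{-m}\sum_{C}\big(1+(-1)^{\pi+|C|}\big)\sigma(b+h|C|)=y_0+(-1)^{\pi+m}\,2^{-m}\Delta_h^m\sigma(b).$$

Choose $\pi$ so that the last term equals $+H$. This is a needle family with $K(N+1)\le(4q)^m\le k$, and Lemma C.2 completes the proof. ∎

### C.4 Proof of Theorem 5.4

*Upper bounds.* Use $R_T\le T$, Theorem 5.2(c), and Theorem 5.2(a) with $p=1$ and $\delta=(d^2/(\varepsilon^2T))^{1/3}$. If this $\delta$ exceeds one, then $(dT/\varepsilon)^{2/3}\ge T$ and the trivial bound suffices.

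*Lower bounds.* Let $K=\lfloor k/4\rfloor$. Suppose we have $K$ unit vectors orthogonal to a unit vector $e_0\in\mathbb R^d$, with pairwise inner products at most $1-\rho$ for some $\rho\in(0,1]$. For two such vectors $u,w$ and $0<h\le\delta_0/4$, set

$$\theta_u=\sqrt2(e_0+hu),\qquad x_w=\frac{w-h(1-\rho)e_0}{\sqrt2},\qquad x_\star=\frac{e_0}{\sqrt2},\qquad X_w=(x_w,x_w,-x_w).$$

The norm constraints hold. The value $z=x_w^\top\theta_u=h(\langle u,w\rangle-1+\rho)$ lies in $[-2h,2h]$. It equals $h\rho$ if $u=w$ and is nonpositive otherwise. Checking each sign of $z$ gives

$$\frac{2\sigma(z)+\sigma(-z)}3=\frac12+\frac{\max\{z,0\}}8 .$$

This is a needle family with parameters $(K,3,4h,h\rho/8)$. If its height exceeds $\frac1{40}\sqrt{K/T}$, decrease $h$ until equality holds, keeping the original bound on the interval length. Lemma C.2 gives

$$R^*\ge c\min\big\{\sqrt{kT},\ Th\rho,\ (\varepsilon h)^{-2}\big\}. \tag{C.1}$$

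For (a), draw the vectors uniformly from $\{\pm1\}^{d-1}/\sqrt{d-1}$. By Hoeffding's inequality, a given pair has inner product above $1/2$ with probability at most $e^{-(d-1)/8}\le k^{-2}$. So $\rho=1/2$ is achievable. Take $h=\min\{\delta_0/4,(\varepsilon^2T)^{-1/3}\}$ in (C.1).

For (b), a volume argument gives $K$ points on the unit sphere of $\mathbb R^{d-1}$ at pairwise distance at least $c_dK^{-1/(d-2)}$. So we may take $\rho\ge c_d'k^{-2/(d-2)}$. Let $h=\frac{\delta_0}4(kT)^{-1/4}$. Then $(\varepsilon h)^{-2}\ge\sqrt{kT}$. Also $Th\rho\ge c_{\alpha_0,d}\sqrt{kT}$, because $T\ge k^{(3d+2)/(d-2)}$. ∎

### C.5 Proof of Theorem 5.1

**Upper bound.** The polynomial case is Theorem 5.2(b). The exponents $1$ and $(1+\kappa)/2$ follow from $R_T\le T$ and Theorem 5.2(c).

If $\nu\ge1/2$, the remaining term in the formula is at least one. Otherwise, fix $0<s'<s$ and choose $p$ with $\omega_p(\delta)=O(\delta^{s'})$. Take $\delta=T^{-(1-2\nu)/(2+s')}$ in Theorem 5.2(a). Both $(\varepsilon\delta)^{-2}$ and $T\omega_p(\delta)$ are then $O(T^{(2+2\nu s')/(2+s')})$. Let $s'$ increase to $s$.

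**Lower bound.** Apply Theorem 5.3 with $m=1$, $q=2$, $d=3$ and $\delta=T^{-1/2}$. Since $\omega_1(\delta)\ge\mu\delta$, it gives $R^*=\Omega(\sqrt T)$ for large $T$. Hence $\gamma^*\ge1/2$ for every $\sigma$.

Now let $\sigma$ be non-polynomial, and suppose that the claimed exponent $\bar\gamma$ exceeds $1/2$. Assume for contradiction that $R^*\le Cd^CT^\gamma$ for some $\gamma<\bar\gamma$. Choose $\gamma'$ and an integer $m$ with

$$\max\{\gamma,1/2\}<\gamma'<\bar\gamma,\qquad m>C/(\gamma'-\gamma).$$

Put $q=\lceil T^{(2\gamma'-1)/m}\rceil$ and $d=qm+1\le3mT^{1/m}$. Then $\sqrt{q^mT}\ge T^{\gamma'}$. Since $2\gamma'-1<\kappa$, we also have $(4q)^m\le k_T$ for large $T$.

We claim that for infinitely many $T$ there is a $\delta\le\delta_0$ for which both $T\omega_m(\delta)$ and $(\varepsilon\delta)^{-2}$ are $\Omega(T^{\gamma'})$. The implied constants may depend on $\sigma$, $\alpha_0$, $\gamma'$, $\nu$ and $m$, but not on $T$.

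*Case $\gamma'\le2\nu$.* Take $\delta=\delta_0$, so that $(\varepsilon\delta)^{-2}\ge T^{2\nu}\ge T^{\gamma'}$. If $\omega_m(\delta_0)$ were zero, (F1) would make $\sigma$ a polynomial on every interval of length $\delta_0$, and hence on $[-1,1]$. So $\omega_m(\delta_0)>0$ and $T\omega_m(\delta_0)=\Omega(T)$.

*Case $\gamma'>2\nu$.* The inequality $\gamma'<(2+2\nu s)/(2+s)$ forces $s<\infty$ and rearranges to

$$s<s'':=\frac{2(1-\gamma')}{\gamma'-2\nu}.$$

By the definition of $s$, there is a sequence $\delta_i\to0$ with $\omega_m(\delta_i)\ge\delta_i^{s''}$. Take $T=\lceil\delta_i^{-2/(\gamma'-2\nu)}\rceil$, so that $\delta_i\asymp T^{-(\gamma'-2\nu)/2}$. Then $(\varepsilon\delta_i)^{-2}\asymp T^{\gamma'}$ and $T\delta_i^{s''}\asymp T^{\gamma'}$.

This proves the claim. Theorem 5.3 now gives $R^*=\Omega(T^{\gamma'})$ for infinitely many $T$. The assumed bound gives $R^*=O(T^{\gamma+C/m})$, and $\gamma+C/m<\gamma'$. This contradiction completes the proof. ∎
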